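# Convexity of Auchmuty's Gap Functions and the Location of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auchmuty's gap function for a variational inequality contains a freely chosen, continuously differentiable convex function, here called the kernel. Larsson and Patriksson (1994) showed that a suitable kernel makes the gap function convex when the mapping is affine and strongly monotone, and left the non-affine case open. We ask whether the existence of such a kernel depends on where the solution lies. For compact convex feasible sets with nonempty interior, we show that it does.

If the mapping is strongly monotone and twice continuously differentiable, and the solution is an interior point, then a radial kernel centred at the solution makes the gap function strongly convex. If the solution is a vertex of a polytope, at which a continuously differentiable mapping points steeply enough into the set, then a suitable kernel exists if and only if one weighted line integral of the mapping is convex. The same integral yields an obstruction on general convex sets. As a consequence, every feasible set of the above kind, in dimension two or more, carries a strongly monotone quadratic mapping for which no kernel gives a convex gap function.

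**Key Words:** Finite-Dimensional Variational Inequalities, Gap Functions, Convex Reformulations, Bregman Distances, Symmetrization

**Abbreviated title:** Convexity of Gap Functions

## 1 Introduction

Throughout, $X\subset\Re^n$ is a compact convex set with nonempty interior, and $F$ is a continuously differentiable mapping from a neighbourhood of $X$ into $\Re^n$. We consider the problem of finding $z\in X$ with

$$\text{[VIP]}\qquad F(z)^{\mathrm T}(x-z)\ge 0,\quad\forall\,x\in X .$$

Auchmuty (1989) associates with [VIP] and a differentiable convex function $f$ the functions

$$\tilde L(x,y)=f(x)-f(y)+[F(x)-\nabla f(x)]^{\mathrm T}(x-y)$$

and

$$\text{[PGG]}\qquad \tilde G(x)\stackrel{\text{def}}{=}\max_{y\in X}\tilde L(x,y),\quad x\in X .$$

The function $\tilde G$ is nonnegative, its zeros are the solutions to [VIP], and it is evaluated by solving a convex program. It need not itself be convex. Larsson and Patriksson (1994, Theorem 4.6) prove that a quadratic $f$ makes it convex if $F$ is affine and strongly monotone, and ask whether $\tilde G$ can be made convex when $F$ is not affine.

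Their condition does not involve the constant term of $F$, although a change of that term can move the solution to any point of $X$. The same holds when $F$ is the gradient of a convex function. This suggests a question that does not seem to have been raised: *is the existence of a convex gap function in Auchmuty's class a property of the Jacobian of $F$ alone, or does the location of the solution matter?*

The purpose of this paper is to show that the location matters. For strongly monotone mappings of class $C^2$, the question of Larsson and Patriksson has an affirmative answer whenever the solution is interior. In general the answer is negative, already for a strongly monotone quadratic mapping on a triangle. The failure occurs for problems that are usually regarded as easy, with the solution at a vertex and large multipliers.

We use the following conventions. The norm is Euclidean, $M_F>0$ is a Lipschitz constant of $F$ on $X$, and $A\succeq B$ means that $A-B$ is positive semidefinite. A function is in $C^k$ on $X$ if it is so on an open set containing $X$. A mapping is *quadratic* if its components are polynomials of degree at most two. The set of maximizers in [PGG] is denoted by $Y(x)$.

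Section 2 reviews earlier convexity results and introduces the line integral on which our criteria rest. Section 3 treats interior solutions. Section 4 treats boundary solutions, first at vertices of polytopes, then on general convex sets, and finally on faces of polytopes. Section 5 lists the cases that remain open.

## 2 Background and motivation

**Definition 2.1** (Convexifying kernel) *A* kernel *is a function $f$ that is convex and in $C^1$ on $X$. It is* convexifying *for $F$ if $\tilde G$ is convex on $X$.*

Auchmuty also requires convexity outside $X$, so our negative results cover all of his functions $f$. The kernels constructed in Theorems 3.1 and 4.2 have positive definite Hessians on a neighbourhood of $X$, and thus meet his requirement too.

Three sufficient conditions for convexity are classical.

1. If $F=\nabla f$, then $\tilde G=f-\min_X f$ (Auchmuty, 1989).
2. If $F(x)=Ax-b$ and $f(x)=\frac12x^{\mathrm T}Qx$, which is the kernel of Fukushima (1992), then $\tilde G$ is convex when $A+A^{\mathrm T}\succeq Q$ (Larsson and Patriksson, 1994).
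3. If $f\equiv0$ and $X\subset\Re^n_+$, then $\tilde G$ is convex when $F(x)^{\mathrm T}x$ is convex and the components of $F$ are concave (Hearn *et al.*, 1984).

Aghassi *et al.* (2006) give related sufficient conditions for a reformulation based on duality; see also the survey by Pappalardo *et al.* (2016). In each of the three cases above, $\tilde L(\cdot,y)$ is convex for every $y\in X$, and this property is unaffected when a constant is added to $F$. Convex merit functions for monotone problems are also known outside Auchmuty's class. Examples are the negative of the dual gap function and the function of Nesterov and Scrimali (2011), whose evaluation is in general a nonconvex problem. We know of no earlier result that excludes all kernels at once.

Let

$$D_f(y,x)=f(y)-f(x)-\nabla f(x)^{\mathrm T}(y-x)$$

be the distance of Bregman (1967). Then $\tilde L(x,y)=F(x)^{\mathrm T}(x-y)-D_f(y,x)$.

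In all proofs we translate the solution $z$ to the origin and write $F_0=F-F(0)$. Since $\tilde L$ is unchanged when an affine function is added to $f$, we also *normalize* the kernel so that $f(0)=0$ and $\nabla f(0)=0$. Then $f\ge0$ on $X$, and

$$\tilde L(x,y)-\tilde L(x,0)=[\nabla f(x)-F(x)]^{\mathrm T}y-f(y).\tag{2.1}$$

For a function $u$ on $X$, put $I[u](x)=\int_0^1u(tx)\,t^{-2}dt$. The derivative of $f(tx)/t$ with respect to $t$ is $D_f(0,tx)/t^2$, so a normalized kernel satisfies

$$f=I[D_f(0,\cdot)].\tag{2.2}$$

Larsson and Patriksson (1994, Equation (2.3)) symmetrize $F$ by integrating it along rays. Our criteria use that integral, based at the solution and with the additional weight $1/t$.

**Definition 2.2** (Radial potential) *The* radial potential *of $F$ at $z\in X$ is*

$$\phi_z(x)\stackrel{\text{def}}{=}\int_0^1\big[F(z+t(x-z))-F(z)\big]^{\mathrm T}(x-z)\,\frac{dt}{t}.$$

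The function $\phi_z$ does not depend on the constant term of $F$. Differentiation under the integral sign shows that $\phi_z\in C^k$ when $F\in C^k$, $k\geq1$, and that $\phi_z$ and $\nabla\phi_z$ vanish at $z$. For $z=0$ we have $\phi_0(sx)/s=\int_0^sF_0(tx)^{\mathrm T}x\,dt/t$. Differentiating at $s=1$ gives

$$D_{\phi_0}(0,x)=F_0(x)^{\mathrm T}x.\tag{2.3}$$

**Example 2.1** Let $z=0$. If $F(x)=Ax-b$, then $\phi_0(x)=x^{\mathrm T}Ax$. This corresponds to $Q=A+A^{\mathrm T}$, the largest matrix allowed in case 2 above. If $F_0=\nabla g$ with $g$ convex and $g(0)=0$, then integration by parts gives $\phi_0=g+I[g]$. Thus the radial potential of a monotone mapping is convex in both the affine and the symmetric case. □

Finally, we say that $F$ satisfies the *growth condition* at $z\in X$ if, for some $m>0$,

$$F(x)^{\mathrm T}(x-z)\ge m\|x-z\|^2,\quad\forall\,x\in X.\tag{2.4}$$

This condition implies that $z$ is the unique solution to [VIP]. It holds at the solution whenever $F$ is strongly monotone.

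## 3 Interior solutions

The kernel of this section is a smoothed cone with its apex at the solution. Its inverse Hessian grows rapidly along rays, and this growth dominates the nonlinearity of $F$. The idea of obtaining convexity from rapid growth is familiar from the convexification of quasiconvex functions (Fenchel, 1953).

**Theorem 3.1** (Convexity for interior solutions) *Let $F\in C^2$ on $X$ satisfy the growth condition at an interior point $z$ of $X$. For $\delta>0$ and an even integer $p\geq 4$, define $\psi$ by $\psi(z)=0$ and*

$$\nabla\psi(x)=\frac{x-z}{\big(1+(\|x-z\|/\delta)^p\big)^{1/p}} .$$

*Then $\delta$ and $p$ can be chosen so that, for all sufficiently small $\varepsilon>0$, the kernel $f=\psi/\varepsilon$ makes $\tilde G$ strongly convex on $X$.*

**Proof** Let $z=0$, so that $F(0)=0$. Write

$$r=\|x\|,\qquad u=(r/\delta)^p,\qquad b=(1+u)^{1/p},\qquad w=ub .$$

The function $\psi$ is real analytic, and its Hessian is positive definite, with

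$$\nabla^2\psi(x)^{-1}=b\,\mathrm{Id}+w\,xx^{\mathrm T}/r^2 .$$

Hence

$$S(x)\stackrel{\text{def}}{=}F(x)^{\mathrm T}\nabla^2\psi(x)^{-1}F(x)=b\,g_1+w\,g_2,$$

where $g_1=\|F(x)\|^2$ and $g_2=(F(x)^{\mathrm T}x)^2/r^2$. We first make $S$ strongly convex, and then compare $\tilde G$ with $S$.

*i) Choice of parameters.* The function $F(x)^{\mathrm T}x$ is in $C^2$, and vanishes at the origin together with its gradient. Thus there is a constant $C$ such that

$$\|\nabla g_i\|\le Cr,\qquad\|\nabla^2g_i\|\le C,\qquad i=1,2,$$

on $X\setminus\{0\}$. From (2.4) we obtain $g_2\ge m^2r^2$ and $\nabla^2g_1(0)=2\nabla F(0)^{\mathrm T}\nabla F(0)\succeq2m^2\mathrm{Id}$.

Choose $\delta$ so that $X$ contains the ball $r\le3\delta$, and so that $\nabla^2g_1\succeq m^2\mathrm{Id}$ for $r\le\delta$. Then choose an even $p\ge4$ with

$$m^2p\ge4C^2/m^2+4C+m^2,\qquad 2^pm\delta\ge\max_X\|F\| .\tag{3.1}$$

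*ii) Convexity of $S$.* Primes denote derivatives with respect to $r$. The function $b$ is the $p$-norm of $(1,r/\delta)$, so it is convex and nondecreasing in $r$. Moreover, $rb'=bu/(1+u)\le\min\{b,w\}$. It follows that

$$pw\le rw'\le(p+1)w,\qquad r^2w''\ge p(p-1)w .$$

Let $x\in X\setminus\{0\}$, let $\xi$ be a unit vector, and put $s=|\xi^{\mathrm T}x|/r$. Then

$$r^2\xi^{\mathrm T}\nabla^2w\,\xi=r^2w''s^2+rw'(1-s^2)\ge w\,[p+p(p-2)s^2],$$

and $|\nabla w^{\mathrm T}\xi|\le(p+1)ws/r$. By the product rule,

$$\begin{aligned}\xi^{\mathrm T}\nabla^2(wg_2)\xi&\ge w\,\big[m^2p+m^2p(p-2)s^2-2C(p+1)s-C\big]\\&\ge w\,\big[m^2p-4C^2/m^2-C\big].\end{aligned}$$

The second inequality follows by minimizing over $s$ and using $(p+1)^2\le4p(p-2)$.

Since $u\ge1$ for $r\ge\delta$, we have $\xi^{\mathrm T}\nabla^2g_1\xi\ge m^2-(C+m^2)u$ throughout $X$. Also, $b$ is convex in $x$ and $\|\nabla b\|\le w/r$. Therefore

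$$\xi^{\mathrm T}\nabla^2(bg_1)\xi\ge bm^2-(3C+m^2)w .$$

Adding the two estimates and using (3.1), we obtain $\nabla^2S\succeq m^2\mathrm{Id}$ on $X\setminus\{0\}$. By continuity this holds on $X$.

*iii) The constraints in* [PGG] *are inactive.* The mapping $\nabla\psi$ is a diffeomorphism of $\Re^n$ onto the open ball of radius $\delta$. Its inverse is $\nabla\psi^*$, where $\psi^*$ is the conjugate of $\psi$. For small $\varepsilon$, the maximizer of $\tilde L(x,\cdot)$ over $\Re^n$ is therefore

$$y_\varepsilon(x)=\nabla\psi^*\big(\nabla\psi(x)-\varepsilon F(x)\big)=x-\varepsilon\nabla^2\psi(x)^{-1}F(x)+O(\varepsilon^2),$$

uniformly for $x\in X$. If $r\le2\delta$, then $y_\varepsilon(x)\in X$ for small $\varepsilon$, by the choice of $\delta$.

If $r\ge2\delta$, put $a=wF(x)^{\mathrm T}x/r^2$. This quantity is bounded on $X$, and $a\ge mw\ge m$. We have

$$y_\varepsilon(x)=(1-\varepsilon a)\,x+\varepsilon a\,\big[-bF(x)/a+O(\varepsilon)\big].$$

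By (3.1), $\|bF(x)/a\|\le\|F(x)\|/(mu)\le\delta$. For small $\varepsilon$, the point $y_\varepsilon(x)$ is thus a convex combination of two points of $X$.

*iv) Conclusion.* Put $q=\nabla\psi(x)$. By iii) and Taylor's formula,

$$\begin{aligned}\frac{\tilde G(x)}{\varepsilon}&=\frac{\psi^*(q-\varepsilon F(x))-\psi^*(q)+\varepsilon\nabla\psi^*(q)^{\mathrm T}F(x)}{\varepsilon^2}\\&=\int_0^1(1-t)\,F(x)^{\mathrm T}\nabla^2\psi^*\big(q-t\varepsilon F(x)\big)F(x)\,dt .\end{aligned}$$

The Hessian of the last expression with respect to $x$ is jointly continuous in $(x,\varepsilon)$, and equals $\frac12\nabla^2S(x)$ at $\varepsilon=0$. The result follows from ii) and the compactness of $X$. □

**Remark 3.1** No bound on the asymmetry or on the size of the second derivatives of $F$ is needed. The kernel is, however, centred at the solution. The theorem therefore describes what Auchmuty's class contains, and is not by itself a solution method.

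## 4 Boundary solutions

### 4.1 A necessary condition

At a boundary solution $F(z)$ may be nonzero, and convexity then forces a linear lower bound on $\tilde G$. This bound restricts both the kernel and the maximizers in [PGG].

**Lemma 4.1** (Consequences of convexity) *Let the origin solve* [VIP], *and let $f$ be a normalized convexifying kernel. Put*

$$h(x)=\tilde G(x)-F(0)^{\mathrm T}x,\qquad e(x)=\tilde G(x)-\tilde L(x,0).$$

1. *The functions $h$ and $e$ are nonnegative on $X$. For $x\in X$ and $y\in Y(x)$,*
$$h(x)+F(0)^{\mathrm T}y+D_f(y,x)=F_0(x)^{\mathrm T}(x-y),\tag{4.1}$$
*and the three terms on the left are nonnegative.*
2. *The function $\phi_0+I[e]$, with values in $\Re\cup\{+\infty\}$, is convex on $X$.*

**Proof**

1. Clearly $e\ge0$. Since $\tilde G$ is convex and $\tilde G(0)=0$, we have for $0<t\le1$
$$\tilde G(x)\ge\frac{\tilde G(tx)}t\ge\frac{\tilde L(tx,0)}t\ge[F(tx)-\nabla f(tx)]^{\mathrm T}x .$$
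Letting $t\to0$ gives $h\ge0$. Equation (4.1) restates $\tilde G(x)=\tilde L(x,y)$. Its second term is nonnegative by [VIP], and its third by the convexity of $f$.

2. The definitions give $F_0(x)^{\mathrm T}x+e(x)=D_f(0,x)+h(x)$. Applying $I$ and using (2.2), we obtain $\phi_0+I[e]=f+I[h]$. The function $I[h]$ is an integral of nonnegative convex functions, and is therefore convex. □

**Remark 4.1** Without monotonicity, the lemma shows at once that Theorem 3.1 fails at every boundary point $z=0$. Choose $c$ and $\bar x\in X$ with $0\le c^{\mathrm T}x\le c^{\mathrm T}\bar x=1$ on $X$, and put $\Pi=\mathrm{Id}-\bar xc^{\mathrm T}$. The mapping $F(x)=(1-\frac12c^{\mathrm T}x)c+\Pi^{\mathrm T}\Pi x$ satisfies (2.4), but $\tilde G(\bar x)\le\frac12<F(0)^{\mathrm T}\bar x$ for every kernel. The obstructions found below persist for monotone mappings.

### 4.2 Vertices of polytopes

Let $X$ be a polytope with vertices $z,z^1,\dots,z^N$. For $x\in X$, define

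$$\gamma(x)=\min\Big\{\sum_i\mu_i\ \Big|\ x-z=\sum_i\mu_i(z^i-z),\ \mu\ge0\Big\}\in[0,1].$$

Let $\Lambda\geq 0$ be any constant such that

$$\big|[F(x)-F(z)]^{\mathrm T}(y-z)\big|\le\Lambda\,\gamma(x)\gamma(y),\quad\forall\,x,y\in X.\tag{4.2}$$

One may always take $\Lambda=M_F(\operatorname{diam}X)^2$. Note that (4.2) does not involve the constant term of $F$.

**Theorem 4.1** (A characterization at vertices) *With this notation, assume that*

$$\lambda\stackrel{\text{def}}{=}\min_iF(z)^{\mathrm T}(z^i-z)>3\Lambda .$$

*Then $z$ solves* [VIP], *and the following statements are equivalent.*

1. *There is a convexifying kernel for $F$.*
2. *The radial potential $\phi_z$ is convex on $X$.*
3. *There is a kernel for which $\tilde G(x)=F(z)^{\mathrm T}(x-z)$ on $X$.*

**Proof** Let $z=0$. For $y\in X$ we have $F(0)^{\mathrm T}y\ge\lambda\gamma(y)$, so the origin is a solution.

For a normalized kernel $f$, let $K\geq0$ be the maximum of $\nabla f(x)^{\mathrm T}z^i$ over $x\in X$ and $i$. Then $\nabla f(x)^{\mathrm T}y\le K\gamma(y)$ for $x,y\in X$. We make two observations.

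(a) *If $D_f(0,x)\le B\gamma(x)^2$ on $X$, then $K\le2B$.* Indeed, (2.2) gives $f\le B\gamma^2$, and convexity gives $\nabla f(x)^{\mathrm T}z^i\le f(z^i)+D_f(0,x)$.

(b) *If $K\le\lambda-\Lambda$, then $\tilde G=\tilde L(\cdot,0)$.* Indeed, the right hand side of (2.1) is at most $(K+\Lambda-\lambda)\gamma(y)$.

$1\Rightarrow2$) Let $f$ be convexifying, and let $y\in Y(x)$. By (4.1) and (4.2),

$$(\lambda-\Lambda)\gamma(y)+D_f(y,x)\le\Lambda\gamma(x)^2 .$$

Put $\kappa=\max\{1,K/(\lambda-\Lambda)\}$. Then

$$D_f(0,x)=D_f(y,x)-f(y)+\nabla f(x)^{\mathrm T}y\le D_f(y,x)+K\gamma(y)\le\kappa\Lambda\gamma(x)^2 .$$

By (a), $K\le2\kappa\Lambda<\kappa(\lambda-\Lambda)$, which forces $\kappa=1$. By (b), $e\equiv0$. Part 2 of Lemma 4.1 now shows that $\phi_0$ is convex.

$2\Rightarrow3$) Take $f=\phi_0$. By (2.3) and (4.2), observation (a) applies with $B=\Lambda$, so $K\le2\Lambda<\lambda-\Lambda$. By (b) and (2.3), $\tilde G(x)=\tilde L(x,0)=F(0)^{\mathrm T}x$.

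$3\Rightarrow1$) This is immediate. □

**Example 4.1** Let $X=\{x\in\Re^2_+\mid x_1+x_2\le1\}$ and

$$F(x)=\begin{pmatrix}c_1+x_1+6x_1x_2\\ c_2+x_2-3x_1^2\end{pmatrix}.$$

The symmetric part of $\nabla F$ is $\operatorname{diag}(1+6x_2,\,1)$, so $F$ is strongly monotone on $X$.

For $c=(-1,0)^{\mathrm T}$, the solution is the interior point $(\frac13,\frac13)^{\mathrm T}$. Theorem 3.1 provides a convexifying kernel.

For $c=(10,10)^{\mathrm T}$, the solution is the origin. Here $\gamma(x)=x_1+x_2$, and both components of $F_0(x)$ are at most $3\gamma(x)$ in absolute value. Theorem 4.1 thus applies with $\Lambda=3$ and $\lambda=10$. We have

$$\phi_0(x)=x_1^2+x_2^2+\tfrac32x_1^2x_2,\qquad\nabla^2\phi_0(1,0)=\begin{pmatrix}2&3\\3&2\end{pmatrix}.$$

This matrix is indefinite, so *no* kernel is convexifying. □

**Remark 4.2** The differentiability of the kernel at the solution is essential. In the second case of the example, consider $f=\phi_0+M\|x\|$. Since $x^{\mathrm T}\nabla^2\phi_0(x)x\ge2\|x\|^2$, this function is convex on $X$ for large $M$. The components of $\nabla\phi_0-F_0$ are less than $10$ on $X$, so (2.1) and (2.3) give $\tilde G(x)=10(x_1+x_2)$ for $x\ne0$. Thus a cone with its apex at the solution would still work. In contrast to Section 3, it cannot be smoothed.

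### 4.3 General convex sets

We call $z\in X$ a *round point* of $X$ if there is a vector $c$ with

$$c^{\mathrm T}(x-z)\ge\|x-z\|^2,\quad\forall\,x\in X.\tag{4.3}$$

Equivalently, $z$ lies on the boundary of a ball containing $X$. Every vertex of a polytope is round, and so is every boundary point of an ellipsoid. Every $X$ has a round point, for instance a point farthest from a given point.

At a round point the maximizers in [PGG] need not coincide with $z$, and the proof of Theorem 4.1 breaks down. We replace it by the following bound on the kernel. Its proof iterates a perturbation argument of the kind introduced by Brøndsted and Rockafellar (1965).

**Lemma 4.2** (A quadratic bound on the kernel) *Let $0\in X$, let $f$ be a normalized kernel, and let $A>0$. Assume that for every $x\in X$ there is a $y\in X$ with*

$$\|y\|\le\tfrac14\|x\|,\qquad D_f(y,x)\le A\|x\|^2 .$$

*Then $f(x)\le24A\|x\|^2$ on $X$.*

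**Proof** Fix $x^0\in X$. Given $x^k$, let $y^k$ be a point provided by the assumption, and let $x^{k+1}$ solve

$$\min_{v\in X}\ \big\{D_f(v,x^k)+16A\|v-y^k\|^2\big\}.$$

Comparison with $v=y^k$ gives $\|x^{k+1}-y^k\|\le\frac14\|x^k\|$, and hence $\|x^{k+1}\|\le\frac12\|x^k\|$. The optimality condition, tested at $x^0$, reads

$$\big[\nabla f(x^{k+1})-\nabla f(x^k)+32A(x^{k+1}-y^k)\big]^{\mathrm T}(x^0-x^{k+1})\ge0 .$$

Consequently,

$$\begin{aligned}D_f(x^0,x^{k+1})-D_f(x^0,x^k)&=-D_f(x^{k+1},x^k)-\big[\nabla f(x^{k+1})-\nabla f(x^k)\big]^{\mathrm T}(x^0-x^{k+1})\\&\le32A\,\|x^{k+1}-y^k\|\,\|x^0-x^{k+1}\|\\&\le12A\,2^{-k}\|x^0\|^2 .\end{aligned}$$

Since $x^k\to0$ and $\nabla f$ is continuous, $D_f(x^0,x^k)\to D_f(x^0,0)=f(x^0)$. Summation over $k$ completes the proof. □

**Theorem 4.2** (Round points) *Let $z$ and $c$ satisfy (4.3). For $\lambda>0$, put $F^\lambda=F-F(z)+\lambda c$, so that $z$ solves* [VIP] *for $F^\lambda$.*

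1. *If $\phi_z$ is not convex on $X$, then for all sufficiently large $\lambda$ there is no convexifying kernel for $F^\lambda$.*
2. *If $F\in C^3$ on $X$ and $\phi_z$ is strongly convex on $X$, then one strongly convex kernel makes the gap function of $F^\lambda$ strongly convex for all sufficiently large $\lambda$.*

**Proof** Let $z=0$.

1. Let $\lambda\ge64M_F$, put $\theta=2\sqrt{M_F/\lambda}\le\frac14$, and suppose that $f$ is a normalized convexifying kernel for $F^\lambda$. For $y\in Y(x)$, (4.1) and (4.3) give
$$\lambda\|y\|^2+D_f(y,x)\le M_F\|x\|(\|x\|+\|y\|).$$
This excludes $\|y\|>\|x\|$, so the right hand side is at most $2M_F\|x\|^2$. Hence $\|y\|\le\theta\|x\|$ and $D_f(y,x)\le2M_F\|x\|^2$. By Lemma 4.2, $f(x)\le48M_F\|x\|^2$ on $X$.

   Fix an interior point $x$, and let $\rho$ be its distance to the boundary of $X$. The origin is a boundary point, so $\rho\le\|x\|$. For $0<t\le1$, the ball with centre $tx$ and radius $t\rho$ lies in $X$. On this ball, $0\le f\le192M_Ft^2\|x\|^2$. Convexity of $f$ then gives
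$$\|\nabla f(tx)\|\le192M_Ft\|x\|^2/\rho .$$
Applying (2.1) with $y\in Y(tx)$, we obtain
$$e(tx)\le\big(\|\nabla f(tx)\|+M_Ft\|x\|\big)\|y\|\le193M_F\theta\,t^2\|x\|^3/\rho .$$
Therefore $0\le I[e](x)\le193M_F\theta\|x\|^3/\rho$, and this bound does not depend on $f$.

   Suppose that convexifying kernels exist for arbitrarily large $\lambda$. By part 2 of Lemma 4.1, $\phi_0$ is then a pointwise limit of convex functions on the interior of $X$. By continuity it is convex on $X$, contrary to the assumption.

2. Choose $\kappa>0$ so that $f=\phi_0-\kappa\|x\|^2$ is strongly convex on $X$, and put $q=\nabla f-F_0\in C^2$. By (2.1) and (2.3),
$$\tilde L(x,y)=\lambda c^{\mathrm T}(x-y)+\kappa\|x\|^2+q(x)^{\mathrm T}y-f(y).$$
There is a $\delta>0$, independent of $\lambda$, such that $\nabla^2_{xx}\tilde L(x,y)\succeq\kappa\,\mathrm{Id}$ whenever $x\in X$ and $\|y\|\le\delta$.

   If $y\in Y(x)$, then $\tilde L(x,y)\ge\tilde L(x,0)$, which implies $\lambda\|y\|^2\le q(x)^{\mathrm T}y$. For $\lambda\ge\max_X\|q\|/\delta$, the maximum in [PGG] may therefore be restricted to $\|y\|\le\delta$. Thus $\tilde G$ is a maximum of functions that are strongly convex with a common modulus. □

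Our counterexamples are built from one quadratic mapping. For linearly independent vectors $\alpha$ and $\beta$, define

$$H(x)=2(\alpha^{\mathrm T}x)(\beta^{\mathrm T}x)\,\alpha-(\alpha^{\mathrm T}x)^2\beta .\tag{4.4}$$

The symmetric part of $\nabla H(x)$ is $2(\beta^{\mathrm T}x)\alpha\alpha^{\mathrm T}$, so $H$ is monotone on the half-space $\beta^{\mathrm T}x\ge0$. Moreover, $H(x)^{\mathrm T}x=(\alpha^{\mathrm T}x)^2\beta^{\mathrm T}x$.

**Corollary 4.1** (Dependence on the location) *Let $n\ge2$ and $z\in X$.*

1. *If $z$ is an interior point, then every strongly monotone $F\in C^2$ with solution $z$ has a convexifying kernel.*
2. *If $z$ is a round point, then some strongly monotone quadratic mapping with solution $z$ has none.*
3. *If $z$ is a round point, then the mappings $F$ for which $\phi_z$ is not convex form an open and dense set in the $C^1$ norm on $X$.*

**Proof** Let $z=0$.

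1. This follows from Theorem 3.1.

2. In (4.4), take $\beta=c$ from (4.3), and put $F(x)=\varepsilon x+H(x)$ with $\varepsilon>0$. This mapping is strongly monotone on $X$, and
$$\phi_0(x)=\varepsilon\|x\|^2+\tfrac12(\alpha^{\mathrm T}x)^2\beta^{\mathrm T}x .$$
The cubic term has an indefinite Hessian wherever $\alpha^{\mathrm T}x\ne0$. For small $\varepsilon$, the function $\phi_0$ is therefore not convex on $X$. By Theorem 4.2, $F^\lambda$ has the required properties for large $\lambda$.

3. Each value $\phi_0(x)$ depends continuously on $F$ in the $C^1$ norm, which proves openness. To prove density, we may assume by mollification that $F\in C^2$. Take an interior point $\bar x$ and a unit vector $\xi$ orthogonal to it. Let $\chi$ be a smooth function with integral one and compact support in $(0,\|\bar x\|)$. Add to $F$ the mapping
$$\omega^{-3/2}\chi(\|x\|)\cos\big(\omega\,\xi^{\mathrm T}x/\|x\|\big)\,x,$$
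whose $C^1$ norm is $O(\omega^{-1/2})$ as $\omega\to+\infty$. Near $\bar x$, this adds $\omega^{-3/2}\|x\|\cos(\omega\,\xi^{\mathrm T}x/\|x\|)$ to $\phi_0$. The second derivative of the added term at $\bar x$ in the direction $\xi$ is $\omega^{-3/2}(1-\omega^2)/\|\bar x\|$, which tends to $-\infty$. □

When all boundary points are round, as on an ellipsoid, parts 1 and 2 classify every point of $X$. Part 3, together with Theorem 4.2, shows that the failure is not exceptional. In particular, it occurs for mappings whose Jacobians are uniformly as close to the identity as we please.

### 4.4 Faces of polytopes

Points in the relative interior of a face of positive dimension are not round. The next theorem extends the obstruction to such points, with strong monotonicity replaced by monotonicity and the growth condition. These two properties suffice in Theorem 3.1, so the contrast with interior points remains.

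**Theorem 4.3** (Faces of codimension at least two) *Let $X$ be a polytope, and let $z$ belong to a face of dimension at most $n-2$. There is a quadratic mapping that is monotone on $X$, satisfies the growth condition at $z$, and has no convexifying kernel.*

**Proof** Let $z=0$. Let $V$ be the span of the smallest face containing the origin, and let $P$ be the orthogonal projection onto $V$. The cone generated by $X$ equals $V+\mathcal K$, where $\mathcal K$ is a pointed polyhedral cone spanning $V^\perp$. Its dimension is at least two.

Choose $a\ne0$ in the relative boundary of $\mathcal K$ and $b$ in its relative interior, both scaled to lie in $X$. Choose $\alpha,\beta\in V^\perp$ with $\beta^{\mathrm T}x\ge0$ on $\mathcal K$ and

$$\alpha^{\mathrm T}a=\beta^{\mathrm T}b=1,\qquad\alpha^{\mathrm T}b=\beta^{\mathrm T}a=0 .$$

Finally, choose $c\in V^\perp$ positive on $\mathcal K\setminus\{0\}$, and scale it so that

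$$c^{\mathrm T}y\ge2(\alpha^{\mathrm T}x)^2\beta^{\mathrm T}y,\quad\forall\,x,y\in X .$$

Put $F(x)=c+Px+H(x)$, with $H$ as in (4.4). This mapping is monotone on $X$. It satisfies (2.4), because $X$ is bounded and $F(x)^{\mathrm T}x\ge\eta\|x-Px\|+\|Px\|^2$ on $X$ for some $\eta>0$.

Suppose that $f$ is a normalized convexifying kernel. If $x\in X$ satisfies $(\alpha^{\mathrm T}x)(\beta^{\mathrm T}x)=0$, then $H(x)^{\mathrm T}(x-y)=(\alpha^{\mathrm T}x)^2\beta^{\mathrm T}y$. For such $x$, (4.1) gives

$$h(x)+\tfrac12c^{\mathrm T}y+D_f(y,x)\le(Px)^{\mathrm T}(x-y),\quad\forall\,y\in Y(x).\tag{4.5}$$

Let $x$ lie on one of the segments $[0,a]$ and $[0,b]$. Then $Px=0$, so (4.5) shows that $h(x)=0$ and that

$$Z=\{y\in X\mid c^{\mathrm T}y=0,\ D_f(y,x)=0\}$$

is nonempty. The set $Z$ is compact and convex, and is contained in $V$. Let $y^0$ be its point of least norm. We claim that $y^0=0$.

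For $0<\tau<1$, the inequality (4.5) applies at $x^\tau=(1-\tau)x+\tau y^0$. With $y^\tau\in Y(x^\tau)$, it yields

$$0\le\tfrac12c^{\mathrm T}y^\tau+D_f(y^\tau,x^\tau)\le\tau\big(\tau\|y^0\|^2-(y^0)^{\mathrm T}y^\tau\big).$$

Any accumulation point $\bar y$ of $y^\tau$ as $\tau\to0$ therefore belongs to $Z$ and satisfies $(y^0)^{\mathrm T}\bar y\le0$. The least norm property gives $(y^0)^{\mathrm T}\bar y\ge\|y^0\|^2$, which proves the claim.

Thus $D_f(0,x)=0$ on both segments, and by (2.2) $f$ vanishes on them. The functions $f$ and $h$ are convex and nonnegative, so both vanish on the triangle with vertices $0$, $a$ and $b$. At $\bar x=\frac12(a+b)$ we then have $D_f(0,\bar x)=0$, and hence

$$0=h(\bar x)\ge\tilde L(\bar x,0)-c^{\mathrm T}\bar x=H(\bar x)^{\mathrm T}\bar x=\tfrac18 .$$

This is a contradiction. □

## 5 Concluding remarks

Whether Auchmuty's class contains a convex gap function for a given problem cannot be read off from the Jacobian of the mapping. At an interior solution, the kernel may have arbitrarily large curvature across the rays from the solution, and this compensates for the nonlinearity of any strongly monotone mapping of class $C^2$. At a round boundary point with a large normal $F(z)$, convexity of the gap function forces a uniform quadratic bound on the kernel, and the radial potential governs what is possible.

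Several cases remain open. We have not decided whether every smooth, strongly monotone problem with its solution in the relative interior of a facet has a convexifying kernel. For faces of positive dimension, we do not know whether the mapping in Theorem 4.3 can be taken strongly monotone. Theorem 4.2 leaves out radial potentials that are convex but not strongly convex, although Theorem 4.1 covers them at vertices. Unbounded feasible sets are not treated.

Our negative results concern kernels that are continuously differentiable on all of $X$. They do not apply to kernels whose gradients are unbounded near the boundary, or to the kernels of two arguments in Section 5 of Larsson and Patriksson (1994).

## References

M. Aghassi, D. Bertsimas, and G. Perakis, "Solving asymmetric variational inequalities via convex optimization," *Operations Research Letters* 34 (2006) 481–490.

G. Auchmuty, "Variational principles for variational inequalities," *Numerical Functional Analysis and Optimization* 10 (1989) 863–874.

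L.M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics* 7 (1967) 200–217.

A. Brøndsted and R.T. Rockafellar, "On the subdifferentiability of convex functions," *Proceedings of the American Mathematical Society* 16 (1965) 605–611.

W. Fenchel, *Convex cones, sets, and functions* (Lecture notes, Princeton University, Princeton, NJ, 1953).

M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming* 53 (1992) 99–110.

D.W. Hearn, S. Lawphongpanich, and S. Nguyen, "Convex programming formulations of the asymmetric traffic assignment problem," *Transportation Research* 18B (1984) 357–365.

T. Larsson and M. Patriksson, "A class of gap functions for variational inequalities," *Mathematical Programming* 64 (1994) 53–79.

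Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," *Discrete and Continuous Dynamical Systems* 31 (2011) 1383–1396.

M. Pappalardo, G. Mastroeni, and M. Passacantando, "Merit functions: a bridge between optimization and equilibria," *Annals of Operations Research* 240 (2016) 271–299.
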